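\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the capacity bounds for Markovian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

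\begin{abstract}
Let $\Phi$ be a quantum channel on a finite-dimensional system. Singh and Datta bounded the one-shot $\eps$-error quantum, private classical, classical and entanglement-assisted classical capacities of the iterate $\Phi^n$ in terms of the block dimensions of the peripheral space of $\Phi$. Their lower bounds hold for every $n$, and their upper bounds hold once $n$ is large enough. We give a short proof of all eight bounds, with the convergence error in the upper bounds halved. No entropic quantity is used and no converse theorem is quoted. The classical upper bound is a counting argument, and the other three are read off from a single pinching inequality.
\end{abstract}

\maketitle

\section{Introduction}

A finite-dimensional quantum memory that suffers the same noise at every time step is described by the powers $(\Phi^n)_{n\in\mathbb{N}}$ of a quantum channel $\Phi$. The amount of information that can be retrieved from it at time $n$, with error at most $\eps$, is a one-shot capacity of $\Phi^n$. At late times the state of the memory is close to the \emph{peripheral space} of $\Phi$, which is a direct sum of matrix blocks of sizes $d_1,\dots,d_K$. The system then behaves like a hybrid memory in the sense of Kuperberg \cite{Kup03}: it holds a classical label $k$ together with a quantum system of dimension $d_k$.

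Singh and Datta \cite[Theorem 3.1]{SD24} made this picture quantitative. They showed that the quantum and private classical capacities of $\Phi^n$ are at least $\log\max_k d_k$, that the classical capacity is at least $\log\sum_k d_k$, and that the entanglement-assisted classical capacity is at least $\log\sum_k d_k^2$. For large $n$, they matched each bound up to an explicit additive term. The classical and quantum capacities in the limit $n\to\infty$ had been studied in \cite{SRD25} for $\eps=0$ (see also \cite{GFY18}) and in \cite{FRT24} for general $\eps$. Later work treats parallel uses of $\Phi^n$ \cite{SD25} and gives bounds of a different form for GNS-symmetric channels \cite{FGRT26}.

The proof in \cite{SD24} obtains the upper bounds from four general one-shot converse theorems, taken from \cite{KLW} and \cite{WTB17}. Continuity and bottleneck lemmas transfer the problem to the peripheral projection of $\Phi$, and a further reduction removes the transient subspace. Four optimizations of the max-relative entropy are then estimated, one for each capacity. The private capacity also needs the hypothesis testing relative entropy of entanglement, and the value of the max-relative entropy of entanglement on pure states. The lower bounds use operator quantum error correction and the classification of the action of $\Phi$ on its peripheral space.

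In this paper, we prove the whole theorem by working with the codes themselves. Our starting point is that every state $\omega_{RA}$ whose $A$ part lies in the peripheral space satisfies
\[
\omega_{RA}\le\sum_{k=1}^K\sum_{i=1}^{d_k} d_k\,\alpha_{k,i}\otimes\tau_{k,i},
\]
where the $\tau_{k,i}$ are fixed states and the $\alpha_{k,i}$ are positive operators that sum to $\omega_R$. The right side is a sum of product operators with total trace at most $\max_k d_k$, which gives the quantum and private bounds together. Replacing each $\alpha_{k,i}$ by $\omega_R$ yields an operator of trace $\sum_k d_k^2$, which gives the entanglement-assisted bound. For the lower bounds, one recovery channel serves all four tasks. Apart from elementary facts about channels and norms, we quote only Uhlmann's theorem and the block decomposition that defines the numbers $d_k$.

The individual tools are not new. The displayed inequality is Hayashi's pinching inequality \cite{Hay02}, applied in each block. The counting argument for classical messages is of the kind used by Nayak and Salzman \cite{NS06}. Comparing $\Phi^n$ with a limiting channel in diamond norm is a step we share with \cite{FRT24,SD24}. Our Lemma~\ref{lemma:test} is a reduced form of the privacy test of \cite{HHHLO08,HHHO09,WTB17}; see also \cite[Section 3]{Wil26}. We write that test down directly from the code and check it in a few lines, without introducing private states or dilating the decoder. Our contribution is the way these tools are combined, which makes the entropic estimates and the reductions described above unnecessary.

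\medskip
\noindent\textbf{Layout of the paper:} Section~\ref{sec:prelims} fixes the definitions. Section~\ref{sec:main} states the theorem, notes a consequence, and gives the proof. The two lemmas that the proof needs are proved in Appendix~\ref{appen:tech}.

\section{Preliminaries}\label{sec:prelims}

All Hilbert spaces are finite-dimensional, and $\cL(\Hil_A)$ is the space of operators on $\Hil_A$. A channel is a completely positive trace-preserving linear map, and $\cN^*$ is the adjoint of $\cN$. We omit identity operators and identity maps on systems that are not acted upon. A \emph{test} is an operator $T$ with $0\le T\le\iden$. For a unit vector $\ket{\psi}$ we write $\psi=\proj{\psi}$, and $\ket{\phi_d}=d^{-1/2}\sum_{i=1}^d\ket{i}\otimes\ket{i}$ is the maximally entangled vector.

The diamond norm $\norm{\cN}_\diamond$ is the supremum of $\norm{\cN(X_{RA})}_1$ over $\norm{X_{RA}}_1\le1$. Its value is the same whether $R$ is arbitrary or is a copy of $A$ \cite[Section 3.3]{Wat18}.

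The fidelity of two positive semi-definite operators is $F(\sigma,\xi)=\norm{\sqrt{\sigma}\sqrt{\xi}}_1^2$. We use Uhlmann's theorem \cite{Uhl76} in the following form. If $\ket{s},\ket{u}\in\Hil_C\otimes\Hil_E$ are vectors, not necessarily normalized, with marginals $\sigma$ and $\xi$ on $E$, then $\bra{s}U\ket{u}=\sqrt{F(\sigma,\xi)}$ for some unitary $U$ on $\Hil_C$.

\subsection{Communication protocols}

We use the worst-case error criteria of \cite{SD24}. Let $\cN:\cL(\Hil_A)\to\cL(\Hil_B)$ be a channel from Alice to Bob, with Stinespring isometry $V:\Hil_A\to\Hil_B\otimes\Hil_E$. For $M\in\mathbb{N}$ and $\eps\in[0,1)$, there are four kinds of $(M,\eps)$ protocol. Messages $m$ range over $\{1,\dots,M\}$.

\begin{itemize}
\item A \emph{classical} protocol is a family of states $\rho^m_A$ and a POVM $\{\Lambda_m\}$ on $B$ with $\Tr[\Lambda_m\cN(\rho^m)]\ge1-\eps$ for all $m$.

\item A \emph{private classical} protocol is a family of states $\rho^m_A$ and a POVM $\{\Lambda_m\}$ on $B$ such that, for some state $\sigma_E$ and all $m$,
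\begin{equation}\label{eq:private}
F\Big(\proj{m}\otimes\sigma_E,\ \sum_{l=1}^M\proj{l}\otimes\Tr_B\big[\sqrt{\Lambda_l}\,V\rho^mV^\dagger\sqrt{\Lambda_l}\big]\Big)\ge1-\eps .
\end{equation}
The second argument is the joint state of Bob's outcome and the environment.

\item An \emph{entanglement-assisted classical} protocol is a shared state $\gamma_{RA'}$, of which Bob holds $R$, a family of channels $\cE^m_{A'\to A}$, and a POVM $\{\Lambda_m\}$ on $RB$ with $\Tr[\Lambda_m\,\cN\circ\cE^m(\gamma_{RA'})]\ge1-\eps$ for all $m$.

\item A \emph{quantum} protocol is a pair of channels $\cE_{A'\to A}$ and $\cD_{B\to A'}$, where $\dim\Hil_{A'}=M$, with $\bra{\psi}\cD\circ\cN\circ\cE(\psi_{RA'})\ket{\psi}\ge1-\eps$ for all pure states $\psi_{RA'}$.
\end{itemize}

The one-shot $\eps$-error capacities $C_\eps(\cN)$, $C^{\mathrm p}_\eps(\cN)$, $C^{\mathrm{ea}}_\eps(\cN)$ and $Q_\eps(\cN)$ are the suprema of $\log M$ over $(M,\eps)$ protocols of the respective kinds.

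\subsection{Spectral properties of quantum channels}

Let $\Phi:\cL(\Hil_A)\to\cL(\Hil_A)$ be a channel. Its peripheral space $\chi(\Phi)$ is spanned by the eigenvectors whose eigenvalues have modulus one. By \cite[Theorem 6.16]{Wol12}, there are a decomposition $\Hil_A=\Hil_0\oplus\bigoplus_{k=1}^K\Hil_{k,1}\otimes\Hil_{k,2}$ and states $\delta_k$ on $\Hil_{k,2}$ such that
\begin{equation}\label{eq:blocks}
\chi(\Phi)=0\oplus\bigoplus_{k=1}^K\cL(\Hil_{k,1})\otimes\delta_k .
\end{equation}
Set $d_k=\dim\Hil_{k,1}$, and fix an orthonormal basis $\{\ket{i}\}_{i=1}^{d_k}$ of each $\Hil_{k,1}$. An operator on one block is extended by zero to all of $\Hil_A$. In particular, $\tau_{k,i}:=\proj{i}\otimes\delta_k$ is a state on $A$.

The powers of $\Phi$ are bounded. Its eigenvalues therefore lie in the closed unit disc, and those on the unit circle have no nontrivial Jordan blocks. Let $\cP_\lambda$ be the spectral projection of the eigenvalue $\lambda$, and define
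\begin{equation}\label{eq:asymptotic}
\Phi_\infty^t:=\sum_{|\lambda|=1}\lambda^t\,\cP_\lambda\qquad(t\in\mathbb{Z}).
\end{equation}
For $t\ge1$, this is the $t$-th power of the asymptotic part $\Phi_\infty:=\Phi_\infty^1$. Each $\Phi_\infty^t$ has range $\chi(\Phi)$, and each is a channel by Lemma~\ref{lemma:recurrence}. For $n\ge1$ we have $\Phi^n-\Phi^n_\infty=(\Phi-\Phi_\infty)^n$, and $\Phi-\Phi_\infty$ has spectral radius $\mu<1$. Hence
\begin{equation}\label{eq:eta}
\eta_n:=\tfrac12\norm{\Phi^n-\Phi_\infty^n}_\diamond\longrightarrow0\qquad(n\to\infty).
\end{equation}

\section{Main result}\label{sec:main}

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{SD24}}]\label{theorem:main}
Let $\Phi:\cL(\Hil_A)\to\cL(\Hil_A)$ be a channel with block dimensions $d_1,\dots,d_K$ as in Eq.~\eqref{eq:blocks}, and let $\eps\in[0,1)$. For every $n\ge1$,
\begin{equation}\label{eq:lower}
Q_\eps(\Phi^n),\ C^{\mathrm p}_\eps(\Phi^n)\ge\log\max_kd_k,\qquad
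C_\eps(\Phi^n)\ge\log\sum_kd_k,\qquad
C^{\mathrm{ea}}_\eps(\Phi^n)\ge\log\sum_kd_k^2 .
\end{equation}
If $\eps+\eta_n<1$, then also
\begin{align}
Q_\eps(\Phi^n),\ C^{\mathrm p}_\eps(\Phi^n)&\le\log\Big(\max_kd_k\Big)+\log\frac1{1-\eps-\eta_n},\label{eq:QPupper}\\
C_\eps(\Phi^n)&\le\log\Big(\sum_kd_k\Big)+\log\frac1{1-\eps-\eta_n},\label{eq:Cupper}\\
C^{\mathrm{ea}}_\eps(\Phi^n)&\le\log\Big(\sum_kd_k^2\Big)+\log\frac1{1-\eps-\eta_n}.\label{eq:EAupper}
\end{align}
\end{theorem}

In \cite{SD24}, the upper bounds are stated with $\kappa\mu^n$ in place of $\eta_n$, where $\norm{\Phi^n-\Phi^n_\infty}_\diamond\le\kappa\mu^n$ and $\eps+\kappa\mu^n<1$. That statement follows from Theorem~\ref{theorem:main}, because $\eta_n\le\kappa\mu^n/2$.

\subsection{Capacities at late times}

As $n\to\infty$, the gap between the upper and lower bounds tends to $\log\frac{1}{1-\eps}$. With entanglement assistance, shared randomness turns the average-error code of \cite{FRT24} into a worst-case code, and this closes the gap.

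\begin{corollary}\label{corollary:ea}
In the setting of Theorem~\ref{theorem:main}, let $N=\sum_kd_k^2$. For all sufficiently large $n$, depending on $\Phi$ and $\eps$, we have $C^{\mathrm{ea}}_\eps(\Phi^n)=\log\lfloor N/(1-\eps)\rfloor$.
\end{corollary}

\begin{proof}
Let $M=\lfloor N/(1-\eps)\rfloor\ge N$. For large $n$ we have $\eps+\eta_n<1$ and $N/(1-\eps-\eta_n)<M+1$, so Eq.~\eqref{eq:EAupper} allows at most $M$ messages. To send $M$ messages, Alice and Bob measure an extra copy of $\phi_M$ and obtain a common uniform $r\in\mathbb{Z}_M$. By Eq.~\eqref{eq:lower} with $\eps=0$, Alice can send any element of $\{0,\dots,N-1\}$ without error. She sends $m+r \bmod M$ if it lies in this set, and $0$ otherwise. Bob subtracts $r$. Every message is decoded correctly with probability at least $N/M\ge1-\eps$.
\end{proof}

\subsection*{Proof of Theorem~\ref{theorem:main}}
Fix $n\ge1$. We first construct protocols with zero error.

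\medskip
\noindent\textbf{Achievability: All four capacities~\eqref{eq:lower}}
\smallskip

Alice chooses $k$ and encodes a state $x$ on $\Hil_{k,1}$ as $x\otimes\delta_k\in\chi(\Phi)$. By Eq.~\eqref{eq:asymptotic}, $\Phi_\infty^{-n}\circ\Phi^n$ is the identity on $\chi(\Phi)$. Bob therefore recovers $x\otimes\delta_k$ by applying the channel $\Phi_\infty^{-n}$. He then measures which summand of $\Hil_A$ is occupied, obtains $k$ with certainty, and discards $\Hil_{k,2}$. Thus \emph{Alice can send any label $k$ of her choice together with a noiseless $d_k$-dimensional quantum system.}

Using a largest block gives a quantum protocol $(\cE,\cD)$ of dimension $d=\max_kd_k$ with $\cD\circ\Phi^n\circ\cE=\id$. Sending $k$ together with a basis state gives $\sum_kd_k$ classical messages.

With entanglement assistance, the parties share $\bigotimes_k\phi_{d_k}$ and use dense coding \cite{BW92}. Alice chooses $k$, applies one of the $d_k^2$ Weyl unitaries to her half of the $k$-th pair, and sends that half with the label $k$. The $d_k^2$ resulting states of the pair are orthogonal, so Bob distinguishes $\sum_kd_k^2$ messages in total.

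Finally, the quantum protocol is private, for the usual reason (as in \cite{SD24}). Let $\cV(\cdot)=V(\cdot)V^\dagger$, where $V$ is a Stinespring isometry of $\Phi^n$. The state $\cD\circ\cV\circ\cE(\phi_d)$ on $RA'E$ has the pure marginal $\phi_d$ on $RA'$, so it equals $\phi_d\otimes\sigma_E$ for some state $\sigma_E$. Taking the $m$-th diagonal entry on $R$ gives
\[
\cD\circ\cV\circ\cE(\proj{m})=\proj{m}\otimes\sigma_E\qquad(1\le m\le d).
\]
Hence $\rho^m=\cE(\proj{m})$ and $\Lambda_m=\cD^*(\proj{m})$ satisfy Eq.~\eqref{eq:private} with zero error.

\medskip
\noindent\textbf{Converse: The common step}
\smallskip

Let $\rho_{RA}$ be any state, and put $\omega_{RA}=\Phi^n_\infty(\rho_{RA})$. The states $\Phi^n(\rho)$ and $\omega$ differ by at most $2\eta_n$ in trace norm. So for every test $T$,
\begin{equation}\label{eq:transfer}
\Tr[T\,\Phi^n(\rho)]\ge1-\eps\quad\Longrightarrow\quad\Tr[T\omega]\ge1-\eps-\eta_n .
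\end{equation}

Since $\Phi_\infty^n$ has range $\chi(\Phi)$, we can write $\omega=\sum_k\theta_k\otimes\delta_k$ with $\theta_k\ge0$ on $\Hil_R\otimes\Hil_{k,1}$. Let $\alpha_{k,i}=\bra{i}\theta_k\ket{i}$ be the diagonal entries of $\theta_k$, which are positive semi-definite operators on $\Hil_R$. For any vector $\ket{v}=\sum_i\ket{v_i}\otimes\ket{i}$, the triangle and Cauchy--Schwarz inequalities give
\[
\bra{v}\theta_k\ket{v}\le\Big(\sum_{i=1}^{d_k}\big\|\sqrt{\theta_k}\,(\ket{v_i}\otimes\ket{i})\big\|\Big)^2\le d_k\sum_{i=1}^{d_k}\bra{v_i}\alpha_{k,i}\ket{v_i}.
\]
This is the pinching inequality $\theta_k\le d_k\sum_i\alpha_{k,i}\otimes\proj{i}$. Tensoring with $\delta_k$ and summing over $k$, we obtain
\begin{equation}\label{eq:pinching}
\omega_{RA}\le\sum_{k,i}d_k\,\alpha_{k,i}\otimes\tau_{k,i},\qquad\text{where}\quad\sum_{k,i}\alpha_{k,i}=\omega_R=\rho_R .
\end{equation}

\medskip
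\noindent\textbf{Converse: Quantum and private classical communication~\eqref{eq:QPupper}}
\smallskip

Consider an $(M,\eps)$ protocol of either kind for $\Phi^n$. Lemma~\ref{lemma:test} gives a state $\rho_{RA}$ and a test $T$ that accepts $\Phi^n(\rho)$ with probability at least $1-\eps$, and every product state with probability at most $1/M$. By Eqs.~\eqref{eq:transfer} and~\eqref{eq:pinching},
\[
1-\eps-\eta_n\le\sum_{k,i}d_k\Tr[T(\alpha_{k,i}\otimes\tau_{k,i})]\le\frac1M\sum_{k,i}d_k\Tr\alpha_{k,i}\le\frac{\max_kd_k}{M}.
\]

\medskip
\noindent\textbf{Converse: Unassisted and assisted classical communication~\eqref{eq:Cupper},~\eqref{eq:EAupper}}
\smallskip

Consider an $(M,\eps)$ protocol for $\Phi^n$ with encoded states $\rho^m$, where $\rho^m=\cE^m(\gamma_{RA'})$ in the assisted case. Let $\omega^m=\Phi^n_\infty(\rho^m)$. If one operator $\Omega$ satisfies $\omega^m\le\Omega$ for all $m$, then Eq.~\eqref{eq:transfer} gives
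\[
M(1-\eps-\eta_n)\le\sum_m\Tr[\Lambda_m\omega^m]\le\sum_m\Tr[\Lambda_m\Omega]=\Tr\Omega .
\]
Without assistance, $R$ is trivial. Each block $\theta_k$ of $\omega^m$ has trace at most one, so $\theta_k\le\iden$, and we can take
\[
\Omega=\sum_{k,i}\tau_{k,i},\qquad\Tr\Omega=\sum_kd_k .
\]
With assistance, $\rho^m_R=\gamma_R$ for every $m$. Hence $\alpha_{k,i}\le\gamma_R$ in Eq.~\eqref{eq:pinching}, and we can take
\[
\Omega=\gamma_R\otimes\sum_{k,i}d_k\,\tau_{k,i},\qquad\Tr\Omega=\sum_kd_k^2 .
\]
Solving for $M$ and taking logarithms in each case completes the proof. \qed

\section{Conclusion}

The proof uses two properties of the dynamics. For the lower bounds, $\Phi^n$ can be undone by a channel on the space in Eq.~\eqref{eq:blocks}. For the upper bounds, $\Phi^n$ is close to a channel whose range lies in that space. We never need to know how the latter channel acts, which is why the transient subspace $\Hil_0$ and the permutation of the blocks play no role. For the same reason, the upper bounds hold, with $\eta$ in place of $\eta_n$, for any channel within diamond distance $2\eta$ of a channel with such a range, provided that $\eps+\eta<1$.

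\appendix

\section{Technical results}\label{appen:tech}

The first lemma is the standard recurrence argument; compare \cite[Proposition 6.3]{Wol12}.

\begin{lemma}\label{lemma:recurrence}
For every channel $\Phi:\cL(\Hil_A)\to\cL(\Hil_A)$ and every $t\in\mathbb{Z}$, the map $\Phi_\infty^t$ of Eq.~\eqref{eq:asymptotic} is a channel.
\end{lemma}

\begin{proof}
There are integers $n_j\to\infty$ such that $\lambda^{n_j}\to1$ for every eigenvalue $\lambda$ of modulus one. Indeed, the tuples $(\lambda^n)_\lambda$ have a convergent subsequence by compactness, and we can take differences of increasingly distant indices in it. By Eq.~\eqref{eq:eta}, $\Phi^{n_j+t}\to\Phi_\infty^t$. The maps $\Phi^{n_j+t}$ are channels once $n_j+t\ge1$, and the set of channels is closed.
\end{proof}

In the second lemma, the quantum case is the usual entanglement test. In the private case, the unitaries $U_m$ play the part of the twisting in \cite{HHHO09,WTB17}, and the final estimate adapts the bound for separable states given there.

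\begin{lemma}\label{lemma:test}
Suppose that a channel $\cN:\cL(\Hil_A)\to\cL(\Hil_B)$ admits an $(M,\eps)$ quantum or private classical protocol. Then there are a state $\rho_{RA}$ and a test $T$ on $RB$ such that
\[
\Tr[T\,\cN(\rho)]\ge1-\eps\qquad\text{and}\qquad\Tr[T(\alpha\otimes\beta)]\le\frac1M\quad\text{for all states }\alpha_R,\ \beta_B .
\]
\end{lemma}

\begin{proof}
For a quantum protocol, take $\rho=\cE(\phi_M)$ and $T=\cD^*(\phi_M)$. This is a test because $\cD^*$ is unital and completely positive. The first inequality is the error criterion applied to $\phi_M$. The second holds because $\Tr[T(\alpha\otimes\beta)]=\Tr[\alpha^{\mathsf T}\cD(\beta)]/M\le1/M$.

For a private protocol, choose a system $S$ large enough that each $\rho^m$ has a purification $\ket{\psi_m}_{SA}$ and $\sigma_E$ has a purification $\ket{s}_{SBE}$. Only the term $l=m$ contributes to the fidelity in Eq.~\eqref{eq:private}. That fidelity is therefore the one between $\sigma_E$ and the marginal on $E$ of the vector $\sqrt{\Lambda_m}\,V\ket{\psi_m}$. By Uhlmann's theorem, there are unitaries $U_m$ on $SB$ with
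\begin{equation}\label{eq:uhlmann}
\bra{s}U_m\sqrt{\Lambda_m}\,V\ket{\psi_m}\ge\sqrt{1-\eps}.
\end{equation}
Let $\Hil_R=\mathbb{C}^M\otimes\Hil_S$. Define a unit vector on $RA$ and an operator from $RB$ to $SB$ by
\[
\ket{\psi}=\frac1{\sqrt M}\sum_m\ket{m}\otimes\ket{\psi_m},\qquad
L=\frac1{\sqrt M}\sum_m\bra{m}\otimes U_m\sqrt{\Lambda_m},
\]
and take $\rho=\psi$ and $T=L^\dagger L$. Since $LL^\dagger=\frac1M\sum_mU_m\Lambda_mU_m^\dagger\le\iden$, the operator $T$ is a test. The number $\bra{s}LV\ket{\psi}$ is the average over $m$ of the left side of Eq.~\eqref{eq:uhlmann}, so
\[
\Tr[T\,\cN(\rho)]=\big\|LV\ket{\psi}\big\|^2\ge\big|\bra{s}LV\ket{\psi}\big|^2\ge1-\eps .
\]
By convexity, it suffices to check the second inequality on pure states. For unit vectors $\ket{a}=\sum_m\ket{m}\otimes\ket{a_m}\in\Hil_R$ and $\ket{b}\in\Hil_B$, the triangle and Cauchy--Schwarz inequalities give
\begin{align*}
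\big\|L(\ket{a}\otimes\ket{b})\big\|^2
&\le\frac1M\Big(\sum_m\big\|\ket{a_m}\big\|\,\big\|\sqrt{\Lambda_m}\ket{b}\big\|\Big)^2\\
&\le\frac1M\Big(\sum_m\langle a_m|a_m\rangle\Big)\Big(\sum_m\bra{b}\Lambda_m\ket{b}\Big)=\frac1M .\qedhere
\end{align*}
\end{proof}

\end{document}
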